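# Monte-Carlo Tree Search: What Do Backups Compute Before They Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for MC-backups and DP-backups take effect only after a number of rollouts exponential in the horizon. We ask what the two procedures compute until then. On a tree with $K$ actions and outcome distribution $p$ in which every policy wins with probability $q$, we show that the DP estimate climbs to about $q^{1/\alpha}$, where $K\sum_j p_j^\alpha=1$, and stays there for exponentially long. We determine this plateau up to constant factors, including a logarithmic correction that appears exactly when $p$ is not uniform. MC-backups that sample from the learned model reach the same plateau, while MC-backups that call the simulator stay at $q$. Up to constants, the plateau is also the true value of a tree whose winning leaves are drawn once and fixed. Finally, for general tree-structured MDPs with outcome probabilities bounded away from one, we bound the overestimation of DP independently of the horizon and of the number of rollouts.

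## 1 INTRODUCTION

In online planning for a Markov decision process (MDP), an agent simulates trajectories of $H$ steps from its current state and, when interrupted, recommends an action. Monte-Carlo tree search (MCTS) algorithms [16] turn these trajectories into action-value estimates in one of two main ways. *MC-backups* average sampled returns. *DP-backups* apply the Bellman operator to the model observed so far [15].

Feldman and Domshlak [8] compared the two through BRUE [10] and MaxBRUE [9], which both explore uniformly and differ only in their backups. They call the latter $\mathsf{DP}$ and distinguish two versions of the former: $\mathsf{MC_M}$ draws its estimation rollouts from the generative model, and $\mathsf{MC_P}$ draws them from the estimated transition probabilities. With $K$ actions per state and $B$ outcomes per action, their bounds become informative only after more than $(BK)^{H-1}$ iterations. Their base experiment has $K=B=20$ and $H=10$, and none of their runs exceeds $10^5$ iterations. For such budgets they argue informally, chiefly that DP-backups overestimate and MC-backups do not.

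Later analyses of averaging, power-mean and Bellman backups [22, 7, 20] likewise describe convergence as the budget grows at a fixed depth. The lower bounds in [5, 19] show that this convergence can start very late, because optimistic exploration misses a hidden reward. That maximizing over noisy estimates creates an upward bias is classical [6, 23, 12]. To our knowledge, however, it has not been asked what this bias adds up to in a tree far larger than the budget. It might grow with the depth, fade with the budget, or settle at some level.

We show that it settles, and we find the level. We also show that $\mathsf{MC_P}$ settles at the same level, so the protection that MC offers against overestimation comes from fresh simulator calls and not from averaging. The level turns out to be the value of a random expectimax tree, the MDP analogue of Pearl's random game tree [21]. Values of random minimax trees have been studied extensively [21, 18, 1], and power-law amplification of rare events is known for controlled random walks [2, 11], but we know of no earlier determination of this value.

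Three ideas in the proofs are borrowed. The change of measure in Section 4 is standard for branching random walks [4]. The view of independent rollouts as a trie governed by a renewal process follows [13]. Lemma 4 adapts the "be the leader" argument [14], with anti-concentration playing a role similar to the one it plays in [17].

## 2 BACKGROUND

We consider tree-structured MDPs of depth $H$ with root $o$. Action $a$ at node $u$ leads to child $u_{aj}$ with probability $P(j|u,a)$. On reaching a leaf, a payoff $X$ is drawn from a distribution attached to that leaf. Intermediate rewards can be moved to the leaves, since this shifts all the estimates at a node by the same amount.

Each iteration issues an *exploration rollout* from $o$ to a leaf, with independent, uniformly random actions. Let $N(u)$ and $N(u,a)$ count the exploration rollouts through $u$ and through $(u,a)$, and let $\widehat P(j|u,a)=N(u_{aj})/N(u,a)$. Empirical maxima range over the actions tried so far.

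- $\mathsf{DP}$ maintains $\widehat V(u)=\max_a\sum_j\widehat P(j|u,a)\widehat V(u_{aj})$. At a leaf, $\widehat V$ is the mean observed payoff.
- $\mathsf{MC}$ processes the nodes of the exploration rollout from the leaf upwards. On its $k$-th visit, node $u$ first averages the sample received from its child into $\widehat Q(u,a)$. It then issues an *estimation rollout* along the empirically best actions, and passes the payoff $Y_u(k)$ to its parent. Ties, and choices at unvisited nodes, are resolved uniformly at random. Estimation rollouts do not alter the statistics of the nodes they traverse.

In $\mathsf{MC_M}$, estimation rollouts draw outcomes and payoffs from the generative model. In $\mathsf{MC_P}$, they draw from $\widehat P$ and from the payoffs observed at the leaf.

We think of $o$ as the state reached by one of the agent's candidate actions. After $n$ visits to $o$, the estimate of that action is $\widehat Q_n^{\mathsf{DP}}=\widehat V(o)$ under $\mathsf{DP}$. Under $\mathsf{MC_M}$ and $\mathsf{MC_P}$ it is $\frac1n\sum_{k\le n}Y_o(k)$, denoted $\widehat Q_n^{\mathsf M}$ and $\widehat Q_n^{\mathsf P}$ respectively. An estimation rollout of $\mathsf{MC_P}$ runs some policy in the model that $\mathsf{DP}$ solves optimally, so

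$$\mathbb E\,\widehat Q_n^{\mathsf P}\le\max_{k\le n}\mathbb E\,\widehat Q_k^{\mathsf{DP}}.\tag{1}$$

## 3 LOTTERIES VS. TREASURES

Let every internal node have $K\ge2$ actions, each with the same outcome distribution $p=(p_1,\dots,p_B)$, where $B\ge2$ and all $p_j>0$. For $0<q\le\frac12$, we attach payoffs in two ways.

- In a *lottery tree*, each visit to a leaf wins (pays 1) with probability $q$, independently, and otherwise pays 0. Every policy has value $q$.
- In a *treasure tree*, each leaf is declared winning with probability $q$, independently and once and for all. A good policy steers towards the winning leaves.

Let $\alpha>1$ be the unique solution of $K\sum_jp_j^\alpha=1$, and define

$$\psi(q)=q^{1/\alpha}\Lambda^{1-1/\alpha},\qquad \Lambda=\begin{cases}1&\text{if $p$ is uniform,}\\ \sqrt{\ln(1/q)}&\text{otherwise.}\end{cases}$$

Unless stated otherwise, constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $K$ and $p$. They never depend on $q$, $n$ or $H$.

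**Proposition 1** *On a lottery tree, $\mathbb E\,\widehat Q_n^{\mathsf M}=q$. There is a constant $C$ such that, whenever $q^{-C}\le n\le(K/p_{\max})^H$,*

$$\mathbb E\,\widehat Q_n^{\mathsf{DP}}\asymp\mathbb E\,\widehat Q_n^{\mathsf P}\asymp\psi(q).$$

*The upper bounds hold for all $n$ and $H$.*

**Proposition 2** *There is a constant $C$ such that, for all $H\ge C\ln(1/q)$, the optimal value $V$ of a treasure tree satisfies $\mathbb E\,V\asymp\psi(q)$.*

These differences carry over to the recommended action. Let the agent choose between *stay*, which pays $c_0\psi(q)$ for sure, and *play*, which leads uniformly at random to one of $\lceil q^{-3}\rceil$ independent trees. The trees are all lottery trees in one MDP, and all treasure trees in the other.

**Proposition 3** *There are constants $c_0,C>0$ such that the following holds with probability tending to one as $q\to0$, uniformly over $q^{-C}\le n\le p_{\max}^{-H/3}$. After $n$ iterations, in both MDPs, $\mathsf{DP}$ and $\mathsf{MC_P}$ recommend play and $\mathsf{MC_M}$ recommends stay. The value of play is $q=o(\psi(q))$ with lottery trees, and at least $2c_0\psi(q)$ with treasure trees.*

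Our last result shows that the saturation of the bias does not depend on the symmetry of these examples.

**Proposition 4** *Consider any tree-structured MDP with at most $K$ actions per node, at most $B$ outcomes per action, and all outcome probabilities at most $\bar p<1$. Let $\beta>1+\ln K/\ln(1/\bar p)$. There is $C=C(K,B,\bar p,\beta)$ such that, for all $n$, all $H$ and all real $t$,*

$$\max\left\{\mathbb E\,\widehat Q_n^{\mathsf{DP}},\ \mathbb E\,\widehat Q_n^{\mathsf P}\right\}\le t+C\max_\pi\left(\mathbb E^\pi(X-t)_+^\beta\right)^{1/\beta}.$$

For payoffs in $\{0,1\}$, taking $t=0$ shows that an action of true value $Q$ has expected estimate at most $CQ^{1/\beta}$. For $\bar p=1/B$ the threshold on $\beta$ equals $\alpha$, so by Proposition 1 the bound fails for every $\beta$ below the threshold.

Before turning to the proofs, we relate these statements to the issues raised in [8].

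**Branching factors** For uniform $p$, the plateau is of order $q^{\ln B/\ln(BK)}$, and it lasts until $n=(BK)^H$. For $K=B$ it is $\sqrt q$. The intuition is as follows. A node that lies $d$ levels above the depth at which the rollouts part from each other has about $(BK)^d$ visits. A lone winner among them receives weight $B^{-d}$ from $\mathsf{DP}$, instead of $(BK)^{-d}$. This inflation continues until winners start to compete, at $(BK)^d\approx1/q$. The upper bound says that all the maximizations higher up add only a constant factor.

**The entropy of the transition function** The equation for $\alpha$ can be written $\alpha=1+\ln K/\mathcal H_\alpha(p)$, where $\mathcal H_\alpha$ is the Rényi entropy of order $\alpha$. Moving probability from a less likely outcome to a more likely one increases $\alpha$. For $K=B=20$, giving one outcome probability $0.9$ raises $\alpha$ from $2$ to about $28$. Low entropy may thus speed up eventual convergence, as expected in [8], but for small $q$ it makes the overestimation before convergence worse.

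**The source of the samples** The argument in [8] that MC does not overestimate is valid for $\mathsf{MC_M}$. Proposition 1 shows that it does not extend to $\mathsf{MC_P}$, whose overestimation matches that of $\mathsf{DP}$ up to a constant.

**The choice of backup** After a moderate number of rollouts, $\mathsf{MC_M}$ attributes the observed wins to luck, while $\mathsf{DP}$ and $\mathsf{MC_P}$ attribute them to the leaves at which they occurred. Each reading is correct, up to constants, on one of our two trees. The proof of Proposition 3 shows that, for exponentially many iterations, the exploration rollouts cannot tell these trees apart.

Our results concern trees and uniform exploration. The constants are not optimized, and we do not claim numerical predictions for the particular experiments of [8].

## 4 TREES WITH RANDOM LEAVES

We need two ways of cutting the infinite tree with parameters $K$ and $p$. Put $y_j=\ln(1/p_j)$, and give outcome $j$ a length $\ell_j$. In the *depth cut*, $\ell_j=1$. In the *visit cut*, $\ell_j=\ln K+y_j$. The tree $\mathcal T_x$ has a root of height $x$. A node of height $h>0$ has children of heights $h-\ell_j$, and nodes of height at most $0$ are leaves. Under the visit cut, the leaves are the first nodes that a uniform rollout visits with probability at most $e^{-x}$.

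Let $w(u,z)$ be the product of the outcome probabilities on the path from $u$ to $z$, and let $w(z)=w(o,z)$. The numbers $\nu_j=Kp_j^\alpha$ sum to one. Draw outcomes independently from $\nu$, and let $S_t$ and $L_t$ be the sums of $y_j$ and of $\ell_j$ over the first $t$ draws. Let $S(x)$ be $S_t$ at the first $t\ge0$ with $L_t\ge x$.

Each sequence of $t$ outcomes corresponds to $K^t$ nodes. Hence $\mathbb P\{S(x)\in I\}$ is the sum of $w(z)^\alpha$ over the leaves with $\ln(1/w(z))\in I$. For an interval $I$ of bounded length containing $y$, this gives

$$\#\{\text{leaves } z\text{ of }\mathcal T_x:\ln(1/w(z))\in I\}\asymp e^{\alpha y}\,\mathbb P\{S(x)\in I\}.\tag{2}$$

Define $y_*$ by $qe^{\alpha y_*}=\Lambda$. Then $y_*\asymp\ln(1/q)$ and $\psi(q)=\Lambda e^{-y_*}$.

**Lemma 1** *For either cut, let the leaves of $\mathcal T_x$ win independently with probability $q$. If $x\ge C\ln(1/q)$ for a large enough constant $C$, the expected optimal value is $\gtrsim\psi(q)$.*

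*Proof.* The expected value is at least $q$, so we may assume that $q$ is below a small constant. Fix an integer $D$ with $\ell_{\min}\lfloor Dy_{\min}/y_{\max}\rfloor\ge\ell_{\max}$, and let $I=(y_*-Dy_{\min},y_*]\subset(0,\infty)$.

We first note that, for every $h$,

$$\mathbb P\{S(h)\in I\}\lesssim1/\Lambda.\tag{3}$$

This is trivial for uniform $p$. Otherwise, $S(h)\in I$ confines the stopping index $t$ to a bounded number of values: $t=\lceil h\rceil$ for the depth cut, and $t\ln K=L_t-S_t$ for the visit cut. These values satisfy $t\gtrsim y_*$, and the Berry–Esseen theorem gives $\mathbb P\{S_t\in I\}\lesssim t^{-1/2}$.

Next, if $x=h_0>h_1>\cdots$ are the heights along any path from the root to a leaf, then

$$\textstyle\sum_i\mathbb P\{S(h_i)\in I\}\ge1.\tag{4}$$

Indeed, in every realization, at least $\lfloor Dy_{\min}/y_{\max}\rfloor$ consecutive values $S_t$ lie in $I$. So $\{h:S(h)\in I\}$ is a half-open interval of length at least $\ell_{\max}$. It lies in $(0,\ell_{\max}y_*/y_{\min}]\subseteq(0,x]$, and therefore contains some $h_i$.

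Call a leaf $z$ a *target* of its ancestor $u$ if $\ln(1/w(u,z))\in I$. A leaf is a target of at most $D$ nodes. Give each such pair $(u,z)$ an independent coin with success probability $q/D$, coupled so that $z$ wins whenever one of its coins succeeds. Call $u$ *flagged* if one of its coins succeeds, and let $z(u)$ be the first corresponding target. If $u$ has height $h$, then by (2) its expected number of successes is $\asymp\Lambda\,\mathbb P\{S(h)\in I\}$, which is bounded by (3). So $u$ is flagged with probability $\gtrsim\Lambda\,\mathbb P\{S(h)\in I\}$.

Consider the following policy. When it is idle at a flagged node $u$, it starts a *pursuit* of $z(u)$: it takes the actions leading to $z(u)$ for as long as that leaf remains reachable, and then becomes idle again. When it is idle at an unflagged node, it takes the first action.

Arrival at a node depends only on the outcomes and on the coins of its proper ancestors. By (4), the policy therefore meets $\gtrsim\Lambda$ flagged nodes in expectation. Every flagged node it meets lies on a pursuit, and a pursuit covers at most $1/(1-p_{\max})$ nodes in conditional expectation. The expected number of pursuits is thus $\gtrsim\Lambda$. Each reaches its target with conditional probability at least $e^{-y_*}$, and at most one of them does so. The policy wins with probability $\gtrsim\Lambda e^{-y_*}$. ∎

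For the matching upper bound, put $\beta=\alpha+1$, so that $\max\{2,\alpha\}<\beta<2\alpha$. For $k=0,1,\dots$, with $z$ ranging over the leaves of $\mathcal T_k$, define

$$F_k(t)=\min\Big\{1,\ q\sum_z\min\{1,w(z)/t\}^{2\beta}\Big\},\qquad \tau_k=\Big(\int_0^\infty\beta t^{\beta-1}F_k(t)^2\,dt\Big)^{1/\beta}.$$

**Lemma 2** *For either cut, $\sum_{k\ge0}\tau_k\lesssim\psi(q)$.*

*Proof.* For an integer $y\ge0$, let $P_k(y)=\mathbb P\{S(k)\in[y,y+1)\}$, and let $n_k(y)\asymp e^{\alpha y}P_k(y)$ be the corresponding number of leaves. Put $\sigma(y)=1$ for uniform $p$, and $\sigma(y)=\sqrt{1+y}$ otherwise.

Let $\kappa=\mathbb E L_1/\mathbb E S_1$. In every realization, only boundedly many $k$ have $S(k)\in[y,y+1)$. Each of them satisfies

$$|k-\kappa y|\le C+\max_{t\le(y+1)/y_{\min}}|L_t-\kappa S_t|.$$

The walk $L_t-\kappa S_t$ is centered, has bounded steps, and vanishes for uniform $p$. By the Doob and Hoeffding inequalities, every fixed $L^r$ norm of this maximum is $\lesssim\sigma(y)$. For fixed $\theta\in(0,1)$ and $g_k=(1+|k-\kappa y|/\sigma(y))^{2/\theta}$, we get $\sum_kP_k(y)g_k\lesssim1$. By Hölder's inequality,

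$$\sum_kP_k(y)^\theta\le\Big(\sum_kP_k(y)g_k\Big)^\theta\Big(\sum_kg_k^{-\theta/(1-\theta)}\Big)^{1-\theta}\lesssim\sigma(y)^{1-\theta}.\tag{5}$$

Let $\theta_y=2/\beta$ for $y\le y_*$, and $\theta_y=1/\beta$ for $y>y_*$. Grouping the leaves by $y$ and using $\min\{1,s\}\le s^{\beta\theta_y/2}$ gives

$$F_k(t)\le\sum_y\left(q\,n_k(y)\min\{1,e^{-y}/t\}^{2\beta}\right)^{\beta\theta_y/2}.$$

In $L^2(\beta t^{\beta-1}dt)$, the $y$-th term has norm $\lesssim\big(e^{-y}(q\,n_k(y))^{\theta_y}\big)^{\beta/2}$. The triangle inequality and $\beta/2\ge1$ yield $\tau_k\lesssim\sum_ye^{-y}(q\,n_k(y))^{\theta_y}$. Summing over $k$ with (5), and using $\sigma(y)\lesssim\Lambda(1+|y-y_*|)$,

$$\sum_k\tau_k\lesssim\sum_ye^{-y}(qe^{\alpha y})^{\theta_y}\sigma(y)^{1-\theta_y}\lesssim\Lambda e^{-y_*}\sum_y(1+|y-y_*|)\,e^{(\alpha\theta_y-1)(y-y_*)}.$$

The last sum is bounded, since $\alpha/\beta<1<2\alpha/\beta$. ∎

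We will use three elementary facts, with both true and empirical probabilities $P_{aj}$.

First, suppose that $V(u)=\max_a\sum_jP_{aj}V(u_{aj})$ and $W(u)=\max_{a,j}P_{aj}W(u_{aj})$, with the same terminal values in $\{0,1\}$. Thus $W$ is the weight of the heaviest single winner. Let $R(u)$ be the second largest of the values $W(u_{aj})$. Then $\sum_jP_{aj}W(u_{aj})\le W(u)+R(u)$ for every $a$, so $T=V-W\ge0$ satisfies

$$T(u)\le R(u)+\max_a\sum_jP_{aj}T(u_{aj}).\tag{6}$$

Second, suppose that the children's values $W_i$ are independent, with $\mathbb P\{W_i>t\}\lesssim F_{k_i}(t)$. The event $R>t$ requires two of them to exceed $t$, so its probability is $\lesssim\sum_iF_{k_i}(t)^2$. Also, $F_k$ is nonincreasing, so $F_k(t)\le(\tau_k/t)^{\beta/2}$. As $\beta>2$,

$$\mathbb E\,R^\beta\lesssim\sum_i\tau_{k_i}^\beta,\qquad\mathbb E\,W_i\lesssim\tau_{k_i}.\tag{7}$$

Third, for any $\beta>1$ and independent $Z_1,\dots,Z_B\ge0$, each nonzero with probability at most $s$,

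$$\mathbb E\Big(\sum_jZ_j\Big)^\beta\le(1+B^\beta s)\sum_j\mathbb E\,Z_j^\beta.\tag{8}$$

This follows from $(\sum_jZ_j)^\beta\le\sum_jZ_j^\beta\,(1+B^{\beta-1}\mathbf 1\{Z_i>0\text{ for some }i\ne j\})$.

*Proof of Proposition 2.* The lower bound is Lemma 1 for the depth cut. For the upper bound, write $W_k,R_k,T_k$ for the above variables at height $k$. A union bound gives $\mathbb P\{W_k>t\}\le F_k(t)$. By (7), $\|R_{k+1}\|_\beta\lesssim\tau_k$ and $\mathbb E\,W_H\lesssim\tau_H$.

Since $\beta>\alpha$, we can fix $G$ with $\rho_1=(1+B^\beta G^{-\beta})K\sum_jp_j^\beta<1$. Define $A_0=b_0=0$ and

$$b_{k+1}=b_k+GA_k,\qquad A_{k+1}=\rho_1^{1/\beta}A_k+\|R_{k+1}\|_\beta.$$

We claim that $\|(T_k-b_k)_+\|_\beta\le A_k$. This holds at $k=0$, where $T_0=0$. If it holds at $k$, then by Markov's inequality each $Z_{aj}=p_j(T(u_{aj})-b_{k+1})_+$ is nonzero with probability at most $G^{-\beta}$. By (8), $\sum_a\mathbb E(\sum_jZ_{aj})^\beta\le\rho_1A_k^\beta$, and (6) gives the claim at $k+1$. Hence $\mathbb E\,T_H\le b_H+A_H\lesssim\sum_k\tau_k$, and Lemma 2 completes the proof. ∎

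## 5 UPPER BOUNDS ON THE ESTIMATES

We now extend the last argument to empirical probabilities. It is convenient to work on infinite trees, where a rollout is an infinite path with a payoff. Almost surely each rollout is eventually alone, and the recursion for $\widehat V$ stops there with that rollout's payoff. For a quantity attached to $u$, let $\mathbb E_m$ denote expectation given $N(u)=m\ge1$. Given the counts at the children of a node, the data below different children are independent.

**Lemma 3** *Let $\beta>1$ and $\rho,\bar p<1$. Consider an infinite tree with at most $K$ actions per node, at most $B$ outcomes per action, and outcome probabilities at most $\bar p$. Let $v\ge0$ satisfy, at every node,*

$$\max_a\sum_jP(j|u,a)\,v(u_{aj})\le v(u),\qquad\sum_{a,j}P(j|u,a)^\beta v(u_{aj})\le\rho\,v(u).$$

*There are $c\in(0,1)$ and $C$, depending only on $K,B,\beta,\rho,\bar p$, with the following property. Let $r>0$ be such that $m^cr(m)$ is nondecreasing. Let $T(u),R(u)\ge0$ be functions of the rollouts through $u$ that satisfy (6) with the probabilities $\widehat P$, and suppose that*

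$$\mathbb E_mR(u)^\beta\le r(m)^\beta v(u),\qquad\mathbb E_mT(u)^\beta\le m^2r(1)^\beta v(u).$$

*Then $\mathbb E_nT(o)\le C\,v(o)^{1/\beta}\sum_{i\ge1}r(i)/i$ for all $n$.*

*Proof.* Put $\omega=v^{1/\beta}$ and $b(m)=AG\sum_{i\le m}r(i)/i$. We choose the constants $c$ and $G$ first, then $m_0\ge2$, and then $A$, and we prove

$$\mathbb E_m\big(T(u)-b(m)\omega(u)\big)_+^\beta\le A^\beta r(m)^\beta v(u).\tag{9}$$

This suffices, because $r(n)\lesssim\sum_{i=n}^{2n}r(i)/i$.

Multiply $T(u)$ by the indicator that no two rollouts through $u$ share a node at depth $d$. This preserves the hypotheses down to depth $d$, and $T$ is recovered by monotone convergence as $d\to\infty$. We may thus use induction upwards from depth $d$, where $T=0$ for $m\ge2$. For $m<m_0$, (9) follows at every node from the hypothesis on $T$, once $A^\beta\ge m_0^{2+c\beta}$.

Let $m\ge m_0$, and assume (9) at the children of $u$. Use subscripts $aj$ for quantities at $u_{aj}$, and put $Z_{aj}=\widehat P_{aj}(T_{aj}-b(m)\omega_{aj})_+$, with $Z_{aj}=0$ for unvisited children. Jensen's inequality gives $\sum_jP_{aj}\omega_{aj}\le\omega(u)$, so by (6),

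$$T(u)-b(m)\omega(u)\le R(u)+\max_a\sum_jZ_{aj}+b(m)\max_a\Big|\sum_j(\widehat P_{aj}-P_{aj})\omega_{aj}\Big|.\tag{10}$$

*The second term.* Let $\gamma=(1+\bar p)/2$, and let $\mathcal E$ be the event that every $N_{aj}\le\gamma m$. For $1\le N\le\gamma m$, using $r(i)\ge r(N)N/i$ for $i\ge N$,

$$b(m)-b(N)\ge AG\,r(N)\,N\sum_{i=N+1}^mi^{-2}\ge AG\,r(N)(1-\gamma)/4.$$

Condition on the children's counts. On $\mathcal E$, (9) and Markov's inequality show that each $Z_{aj}$ is nonzero with probability at most $s=(4/(G(1-\gamma)))^\beta$. Off $\mathcal E$ we bound this probability by 1. By (8), (9) and $r(N)\le(m/N)^cr(m)$,

$$\sum_a\mathbb E_m\Big(\sum_jZ_{aj}\Big)^\beta\le A^\beta r(m)^\beta\sum_{a,j}v_{aj}\,\mathbb E_m\left[\widehat P_{aj}^{\,\beta}\,(m/N_{aj})^{c\beta}\,\Xi\ ;\ N_{aj}\ge1\right],$$

where $\Xi=1+B^\beta s+B^\beta\mathbf 1_{\mathcal E^c}$. Let $K_u$ be the number of actions at $u$, and let $\mathbb E'$ condition in addition on the first rollout entering $u_{aj}$. By exchangeability, the last expectation equals

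$$\frac{P_{aj}}{K_u}\,\mathbb E'\left[\widehat P_{aj}^{\,\beta-1-c\beta}\,(m/N(u,a))^{1+c\beta}\,\Xi\right].$$

For $c<1-1/\beta$, binomial concentration shows that this is $P_{aj}\big(K_u^{c\beta}P_{aj}^{\beta-1-c\beta}(1+B^\beta s)+o(1)\big)$ as $m\to\infty$, uniformly over the nodes. Fix $\eta>0$ with $\rho_1=\rho+K\eta<1$. For $c$ small, $G$ large, and then $m_0$ large, it is at most $P_{aj}^\beta+\eta P_{aj}$. The second term of (10) therefore has $L^\beta$ norm at most $\rho_1^{1/\beta}A\,r(m)\omega(u)$.

*The third term.* Given $N(u,a)$, the sum $\sum_j\widehat P_{aj}\omega_{aj}$ is a mean of $N(u,a)$ i.i.d. variables of $L^\beta$ norm at most $\omega(u)$. Put $c'=\min\{1/2,1-1/\beta\}$. A mean of $N$ i.i.d. variables of unit $L^\beta$ norm deviates from its expectation by $O(N^{-c'})$ in $L^\beta$, by [3] for $\beta\le2$ and by the Marcinkiewicz–Zygmund inequality for $\beta\ge2$. Moreover, $b(m)\le AG\,r(m)\,m^c(1+1/c)$. Taking $c<c'$ and $m_0$ large, the third term has norm at most $\frac12(1-\rho_1^{1/\beta})A\,r(m)\omega(u)$. This choice of $m_0$ does not depend on $A$.

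The first term of (10) obeys the same bound once $A$ is large. Adding the three norms gives (9). ∎

*Proof of Proposition 4.* The estimate $\widehat V$ is monotone in the payoffs and commutes with adding a constant. Replacing $X$ by $(X-t)_+$, we may assume $t=0$ and $X\ge0$. Below each leaf, attach an infinite tree with a single action and $B$ equiprobable outcomes per node, keeping the payoffs. This does not change $\widehat V$, and $1/B\le\bar p$.

Apply Lemma 3 with $v(u)=\max_\pi\mathbb E^\pi[X^\beta\mid u]$, $\rho=K\bar p^{\,\beta-1}<1$, $T=\widehat V$, $R=0$ and $r(m)=m^{-c}$. The hypothesis on $T$ holds because $\widehat V(u)$ is at most the largest of the $m$ payoffs. The bound for $\mathsf{MC_P}$ follows from (1). ∎

We return to the trees of Section 3. With $m$ rollouts issued from the root, let $\lambda(u)=\mathbb E\,N(u)$. This quantity at least doubles from child to parent. Call $u$ *regular* if $|N(u')-\lambda(u')|\le\lambda(u')^{3/4}$ for each child $u'$. By the Chernoff bound,

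$$\mathbb P\{u\text{ is not regular}\}\lesssim e^{-\Omega(\sqrt{\lambda(u)})}.\tag{11}$$

This remains true if the path of one rollout is prescribed, since that changes each count by at most one. At a regular node with $\lambda(u)$ above a constant,

$$\widehat P(j|u,a)=p_j\big(1+O(\lambda(u)^{-1/4})\big),\qquad\frac{N(u)}{N(u,a)}=K\big(1+O(\lambda(u)^{-1/4})\big).\tag{12}$$

Let $\widehat w(z)$ be the product of the $\widehat P$ along the path to $z$.

*Proof of Proposition 1, upper bounds.* Every sample of $\mathsf{MC_M}$ is a fresh Bernoulli variable of mean $q$, which gives the first claim. By (1), it remains to treat $\mathsf{DP}$. By induction, $\widehat V(u)$ is at least the mean payoff of the rollouts through $u$. So deepening the tree can only increase $\widehat V(o)$, and we may take $H=\infty$. Define $W$, $R$ and $T=\widehat V-W$ as in (6), using $\widehat P$, with $W=0$ at unvisited nodes.

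Consider $m$ rollouts, let $k=\lfloor\ln m\rfloor$, and let $z$ be a leaf of $\mathcal T_k$ under the visit cut. Then $\lambda(z)\le e$, and the $i$-th ancestor of $z$ has $\lambda\ge2^{i-1}$. Condition on the first rollout passing through $z$. Let $J$ be the largest $i$ for which the $i$-th ancestor is not regular, or $0$ if there is none. By (12), $\widehat w(z)\lesssim w(z)\,p_{\min}^{-J}$. By (11), $p_{\min}^{-J}$ has a bounded moment of order $2\beta$. The payoffs are independent of the paths, so a union bound over the rollouts and Markov's inequality give

$$\mathbb P_m\{W>t\}\le q\sum_z\lambda(z)\,\mathbb P\{\widehat w(z)>t\mid\text{rollout 1 visits }z\}\lesssim q\sum_z\min\{1,w(z)/t\}^{2\beta}.$$

Thus $\mathbb P_m\{W>t\}\lesssim F_{\lfloor\ln m\rfloor}(t)$. By (7) and Lemma 2, $\mathbb E_nW(o)\lesssim\psi(q)$.

Now apply Lemma 3 with $\beta=\alpha+1$, $v\equiv1$, $\rho=K\sum_jp_j^\beta$, and

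$$r(m)=C_1\max_{0\le k\le\ln m}\tau_k\,(e^k/m)^c.$$

A child with count $N'\ge1$ has $\tau_{\lfloor\ln N'\rfloor}\le(em/N')^c\,r(m)/C_1$. Since $N'$ is binomial with success probability $p_j/K$, we have $\mathbb E_m[(m/N')^{c\beta};N'\ge1]\lesssim1$. So (7) gives $\mathbb E_mR^\beta\le r(m)^\beta$ for a large constant $C_1\ge1$. Also, $T\le1$, and $T=0$ unless at least two rollouts win. Hence $\mathbb E_mT^\beta\le m^2q^2\le m^2\tau_0^\beta\le m^2r(1)^\beta$. Lemmas 3 and 2 now yield

$$\mathbb E_nT(o)\lesssim\sum_mr(m)/m\lesssim\sum_k\tau_k\lesssim\psi(q).\qquad∎$$

## 6 LOWER BOUNDS ON THE ESTIMATES

The main step is to show that $\mathsf{MC_P}$, averaged over the order in which the rollouts arrive, nearly dominates the Bellman recursion.

By the *history* of a node $u$ we mean the ordered list of exploration rollouts through $u$, together with the estimation rollouts issued from its proper descendants. Given this history, the samples $Y_u(k)$ of $\mathsf{MC_P}$ are independent Bernoulli variables. We denote their means by $g_u(k)$.

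Fix a cut $\mathcal T_x$ of the lottery tree, and let $\mathcal F$ be generated by the histories of its leaves. For visited nodes of $\mathcal T_x$, using the final counts, define

$$\Gamma(u)=\mathbb E\Big[\frac1{N(u)}\sum_kY_u(k)\,\Big|\,\mathcal F\Big],\qquad\Gamma^*(u)=\max_a\sum_j\widehat P(j|u,a)\,\Gamma(u_{aj}).$$

**Lemma 4** *There is an absolute constant $C$ such that, at every visited internal node $u$ of $\mathcal T_x$,*

$$\Gamma(u)\ge\Gamma^*(u)-C\sum_{u'}\sqrt{\Gamma(u')/N(u')},$$

*where $u'$ ranges over the visited children of $u$.*

*Proof.* Condition on $\mathcal F$ throughout, and write $N=N(u)$. The exploration rollouts are i.i.d. Hence the visits to the children of $u$ are interleaved uniformly at random, independently of the children's histories and samples.

After $t$ visits to $u$, let $n_a$ and $n_{aj}$ be the current counts, $Q_a$ the current estimates, and $M_t=\max_aQ_a$, with $M_0=0$. Let $\pi_t$ be the uniform distribution on the maximizing actions. The subtree of a child changes only when the child is visited, so

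$$g_u(t)=\sum_{a,j}\pi_t(a)\frac{n_{aj}}{n_a}\,g_{aj}(n_{aj}).\tag{13}$$

Terms with $n_{aj}=0$ are omitted. Put $\bar Y_a=\sum_j(n_{aj}/n_a)\,Y_{aj}(n_{aj})$.

*Step 1.* Let $\mathbb E_t$ condition on all the children's samples and on the counts at time $t$. Under this conditioning, the $t$-th visit went to $u_{aj}$ with probability $n_{aj}/t$. Let $a$ be a maximizing action at time $t$. If $n_a\ge2$, undoing the last visit shows that

$$\mathbb E_tM_{t-1}\ge Q_a-\frac{n_a}t\cdot\frac{\bar Y_a-Q_a}{n_a-1}.$$

With $\zeta=\frac{(t-1)n_a}{t(n_a-1)}\in[1,1+2/n_a]$, it follows that

$$tM_t-(t-1)\mathbb E_tM_{t-1}\le Q_a+\zeta(\bar Y_a-Q_a)\le(1+2/n_a)\bar Y_a.$$

If $n_a=1$, then $Q_a=\bar Y_a$ and $\mathbb E_tM_{t-1}\ge(1-1/t)Q_a$, which gives the same final bound. Average over $\pi_t$, take expectations, and sum over $t$. Since $\mathbb E\,M_N\ge\Gamma^*(u)$,

$$N\Gamma^*(u)\le\sum_{t=1}^N\mathbb E\sum_{a,j}\pi_t(a)\frac{n_{aj}}{n_a}\Big(1+\frac2{n_a}\Big)Y_{aj}(n_{aj}).\tag{14}$$

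*Step 2.* Condition instead on the interleaving and on the children's histories. Fix $t,a,j$, and let $k=n_{aj}\ge1$. Write $Y(i)=Y_{aj}(i)$, $g(i)=g_{aj}(i)$ and $s_i=g(i)(1-g(i))$. Let $U$ be the sum of the samples of action $a$ up to time $t$, other than $Y(k)$. Given the samples of the other actions, $\pi_t(a)=\phi(U+Y(k))$ for a nondecreasing $\phi$ with values in $[0,1]$. Therefore

$$\mathbb E\big[\pi_t(a)(Y(k)-g(k))\big]=s_k\,\mathbb E[\phi(U+1)-\phi(U)]\le s_k\max_i\mathbb P\{U=i\}.$$

As a sum of independent Bernoulli variables, $U$ satisfies $|\mathbb E\,e^{i\xi U}|\le e^{-(1-\cos\xi)\operatorname{Var}U}$. Fourier inversion bounds its largest atom by $C'(1+\operatorname{Var}U)^{-1/2}$. The last display is thus at most $C's_k/\sqrt{s_1+\dots+s_k}$, where $0/0=0$. Comparing (13) with (14),

$$N\Gamma^*(u)\le N\Gamma(u)+\sum_{a,j}\mathbb E\sum_{t:\,n_{aj}\ge1}\varepsilon_{aj}(n_{aj}),\qquad\varepsilon_{aj}(k)=\frac{C's_k}{\sqrt{s_1+\dots+s_k}}+\frac{2Y(k)}k.$$

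*Step 3.* Write $N'=N(u_{aj})$. In a uniform interleaving, $n_{aj}$ keeps each value $k\in\{1,\dots,N'\}$ for $(N+1)/(N'+1)\le N/N'$ steps on average. Furthermore,

$$\sum_k\varepsilon_{aj}(k)\le2C'\sqrt{\textstyle\sum_kg(k)}+4\sqrt{\textstyle\sum_kY(k)}.$$

By Jensen's inequality, the right side has expectation at most $(2C'+4)\sqrt{N'\,\Gamma(u_{aj})}$. Multiplying by $N/N'$, summing over the children and dividing by $N$ proves the lemma. ∎

*Proof of Proposition 1, lower bounds.* Let $M\ge K/p_{\max}$ be a large constant, and take the visit cut with $x=\ln(n/M)$. Its leaves $z$ are the first nodes with $\lambda(z)\le M$, and they satisfy $\lambda(z)\ge Mp_{\min}/K$. Since $n\le(K/p_{\max})^H$, they have depth at most $H-1$, so each is a decision node of the lottery tree.

Call $z$ *typical* if all its proper ancestors are regular. For large $M$, (11) shows that each $z$ is typical with probability at least $\frac12$. A typical $z$ satisfies $\lambda(z)/2\le N(z)\le2M$ and, by (12), $\widehat w(z)\gtrsim w(z)$.

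Call $z$ *good* if the first rollout through it takes action 1 and wins, while all the others take action 2 and lose. The empirical model below action 1 is then a single winning path. Hence $\widehat V(z)=1$ and $g_z\equiv1$, so $\Gamma(z)=1$.

For a deterministic policy $\pi$ on $\mathcal T_x$, let $\Sigma(\pi)$ be the sum of $w(z)$ over the good, typical leaves consistent with $\pi$. Clearly $\widehat V(o)\gtrsim\Sigma(\pi)$ for every $\pi$. We claim that also

$$\Gamma(o)\gtrsim\Sigma(\pi)\quad\text{for every }\pi.\tag{15}$$

Let $z$ be good and typical, with ancestors $z=u_0,u_1,u_2,\dots$ in upward order. By (12), each child $u'$ of $u_i$ has $N(u')\gtrsim N(u_i)$ and $\Gamma(u')\lesssim\Gamma^*(u_i)$. Lemma 4 then gives, with $C_2$ independent of the large constant $M$,

$$\frac{\Gamma(u_i)}{\Gamma^*(u_i)}\ge1-\frac{C_2}{\sqrt{N(u_i)\Gamma^*(u_i)}}.\tag{16}$$

If action $a$ leads from $u_i$ to $u_{i-1}$, then (12) and $K\ge2$ give

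$$N(u_i)\Gamma^*(u_i)\ge\frac{N(u_i)}{N(u_i,a)}\,N(u_{i-1})\Gamma(u_{i-1})\ge1.8\,N(u_{i-1})\Gamma(u_{i-1}).$$

Take $M$ so large that $N(z)\ge36C_2^2$. By induction, $N(u_i)\Gamma(u_i)\ge1.5^iN(z)$, and the ratio in (16) is at least $1-\frac16\,1.5^{-(i-1)/2}$. The product of these ratios over $i\ge1$ is bounded below by an absolute constant. Expanding $\Gamma(o)$ along $\pi$, by means of $\Gamma^*(u)\ge\sum_j\widehat P(j|u,\pi(u))\,\Gamma(u_{\pi(u)j})$, each good, typical $z$ consistent with $\pi$ contributes $\gtrsim\widehat w(z)\gtrsim w(z)$. This proves (15).

It remains to choose $\pi$. Given the counts at the leaves of $\mathcal T_x$, the leaves are good independently. A leaf with $1\le N(z)\le2M$ is good with probability

$$\frac qK\Big(\frac{1-q}K\Big)^{N(z)-1}\ge q':=q\,(2K)^{-2M}.$$

*Mark* such a leaf if it is good and an auxiliary coin succeeds, with the coin chosen to make the marking probability exactly $q'$. Mark every other leaf independently with probability $q'$. Given the counts, the marks are i.i.d. with parameter $q'$. They are therefore independent of the counts, and so of which leaves are typical. A marked typical leaf is good.

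Let $\pi$ maximize the true probability of reaching a marked leaf. For $n\ge q^{-C}$ with $C$ large, Lemma 1 applies with $q'$ in place of $q$, and

$$\mathbb E\,\Sigma(\pi)\gtrsim\tfrac12\psi(q')\gtrsim\psi(q).$$

Since $\mathbb E\,\widehat Q_n^{\mathsf{DP}}=\mathbb E\,\widehat V(o)$ and $\mathbb E\,\widehat Q_n^{\mathsf P}=\mathbb E\,\Gamma(o)$, both lower bounds follow. ∎

*Proof of Proposition 3.* Let $3c_0$ be a common constant for the lower bounds in Propositions 1 and 2, and let $J=\lceil q^{-3}\rceil$. For $C$ large, the range of $n$ forces $H$ to be large enough for Proposition 2. With probability tending to one, each of the $J$ trees receives between $n/(4J)$ and $n/J$ visits, and Proposition 1 applies to these counts.

Consider lottery trees first. Given such counts, each algorithm's estimate of play is a weighted average of $J$ independent variables in $[0,1]$, with weights at most $4/J$. Its variance is at most $4q^3=o(\psi(q)^2)$. Its mean is at least $3c_0\psi(q)$ for $\mathsf{DP}$ and $\mathsf{MC_P}$, and equals $q$ for $\mathsf{MC_M}$. Chebyshev's inequality gives the three recommendations. The same argument with Proposition 2 gives the value of play with treasure trees.

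The exploration rollouts in the two MDPs can be coupled to coincide, payoffs included, unless two of them end in the same leaf of one of the trees. This has probability at most $n^2p_{\max}^H\le1/n$. As $\mathsf{DP}$ and $\mathsf{MC_P}$ use no other information about the MDP, their recommendations carry over to treasure trees.

Finally, consider $\mathsf{MC_M}$ with treasure trees. At any time it has seen at most $n(H+2)$ leaves, and its choices depend on the payoffs of these leaves only. An estimation rollout from the root of a tree ends in one of them with probability at most $n(H+2)p_{\max}^H\lesssim1/n\le q$, and otherwise it wins with probability $q$. The estimate of play thus has mean $\lesssim q=o(\psi(q))$, and Markov's inequality completes the proof. ∎

## REFERENCES

[1] O. Angel, G. Ray, and Y. Spinka, 'A noisy min-max game on trees', arXiv:2605.11539, (2026).

[2] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, 'Biased random walks', *Combinatorica*, **16**, (1996).

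[3] B. von Bahr and C.-G. Esseen, 'Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$', *Ann. Math. Statist.*, **36**, (1965).

[4] J. D. Biggins, 'Martingale convergence in the branching random walk', *J. Appl. Probab.*, **14**, (1977).

[5] P.-A. Coquelin and R. Munos, 'Bandit algorithms for tree search', in *UAI*, (2007).

[6] R. Coulom, 'Efficient selectivity and backup operators in Monte-Carlo tree search', in *Computers and Games*, (2006).

[7] T. Dam, P. Klink, C. D'Eramo, J. Peters, and J. Pajarinen, 'Generalized mean estimation in Monte-Carlo tree search', in *IJCAI*, (2020).

[8] Z. Feldman and C. Domshlak, 'Monte-Carlo tree search: To MC or to DP?', in *ECAI*, (2014).

[9] Z. Feldman and C. Domshlak, 'On MABs and separation of concerns in Monte-Carlo planning for MDPs', in *ICAPS*, (2014).

[10] Z. Feldman and C. Domshlak, 'Simple regret optimization in online planning for Markov decision processes', *JAIR*, **51**, 165–205, (2014).

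[11] A. Georgakopoulos, J. Haslegrave, T. Sauerwald, and J. Sylvester, 'The power of two choices for random walks', arXiv:1911.05170, (2019).

[12] H. van Hasselt, 'Double Q-learning', in *NIPS*, (2010).

[13] S. Janson, 'Renewal theory in the analysis of tries and strings', *Theor. Comput. Sci.*, **416**, (2012).

[14] A. Kalai and S. Vempala, 'Efficient algorithms for online decision problems', *J. Comput. Syst. Sci.*, **71**, (2005).

[15] T. Keller and M. Helmert, 'Trial-based heuristic tree search for finite horizon MDPs', in *ICAPS*, (2013).

[16] L. Kocsis and C. Szepesvári, 'Bandit based Monte-Carlo planning', in *ECML*, (2006).

[17] Z. Li and A. Tewari, 'Sampled fictitious play is Hannan consistent', arXiv:1610.01687, (2016).

[18] J. B. Martin and R. Stasiński, 'Minimax functions on Galton–Watson trees', arXiv:1806.07838, (2018).

[19] L. Orseau and R. Munos, 'Super-exponential regret for UCT, AlphaGo and variants', arXiv:2405.04407, (2024).

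[20] M. Painter, M. Baioumy, N. Hawes, and B. Lacerda, 'Monte Carlo tree search with Boltzmann exploration', in *NeurIPS*, (2023).

[21] J. Pearl, 'Asymptotic properties of minimax trees and game-searching procedures', *AIJ*, **14**, (1980).

[22] D. Shah, Q. Xie, and Z. Xu, 'Non-asymptotic analysis of Monte Carlo tree search', arXiv:1902.05213, (2019).

[23] J. E. Smith and R. L. Winkler, 'The optimizer's curse: Skepticism and postdecision surprise in decision analysis', *Management Science*, **52**, (2006).
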